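# Stability and Independence as Dividing Lines for Grounded Circumscription with Constraint Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhardwaj proposed adding two features to description logics: qualitative constraint networks and grounded circumscription. We ask for which constraint systems the combination is harder, in data complexity, than either feature alone.

We work in $\mathcal{ALCHOI}$ with functional concrete roles, over any ω-admissible system that contains equality and has network satisfiability in NP. Satisfiability is NP-complete if the system lacks the independence property, and ExpTime-complete otherwise. Instance checking is $\Pi_2^p$-complete if the system is stable, and $\mathrm P^{\mathrm{NExp}}$-hard otherwise. It is $\mathrm P^{\mathrm{NExp}}$-complete for time points and Allen's relations. For RCC8 it is $\mathrm P^{\mathrm{N2Exp}}$-hard, and we give no upper bound. All lower bounds hold for a fixed T-Box in $\mathcal{ALC}$ with constraints.

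**Keywords:** *Constraint Networks, Grounded Circumscription, Description Logic, Data Complexity, Stability*

# 1 Introduction

An ontology is usually written once and applied to many data sets. The cost of a modelling feature is therefore often measured with the T-Box fixed and the A-Box as the only input.

Bhardwaj [1] combines two such features. Constraint networks attach values, such as time intervals or regions, to objects and compare them. Grounded circumscription confines selected predicates to the named individuals and minimizes them. In the logic studied here, each feature alone leaves satisfiability in NP and instance checking in $\Pi_2^p$. One might expect the same of the combination.

There are two reasons why this can fail. First, grounding lets an unnamed object look up the A-Box and compare its own values with those stored there. A time interval can relate to $\ell$ given intervals in only polynomially many ways. A region can touch any subset of $\ell$ given regions, so it can store a whole machine tape.

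Second, circumscription compares models with the same domain. Minimality therefore depends on how many objects a model needs, and constraints can make this number large and hard to compute.

We show that the first effect occurs exactly for systems with the independence property, and the second exactly for unstable systems.

## 1.1 Related Work

Lutz and Miličić [2] introduced ω-admissible systems, and Baader and Rydval [5] related them to homogeneous structures. Recent results give ExpTime combined complexity for $\mathcal{ALC}$ and several extensions, uniformly for Allen's relations, RCC8 and similar systems [6, 7, 8]. These logics have no closed or minimized predicates.

Grounded circumscription is due to Sengupta, Krisnadhi and Hitzler [3]. Delivorias and Rudolph [4] observed that its original semantics and tableau disagree. They modified the semantics to permit a reduction to standard reasoning, and our domain-blind variant is in that spirit. Circumscription without concrete values is studied in [9], and its data complexity in [10]. We know of no earlier complexity classification for the combination proposed in [1].

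We borrow several ideas. Minimality is used to remove duplicate grid positions in [9]. Lemma 10 is a quantitative form of the envelope construction of [13]. Conditions on monotone paths, as in Appendix A.3, are familiar from reasoning over the integers [11]. Proposition 5 follows the tiling arguments for modal logics of intervals and regions, such as [18].

## 1.2 Contribution of the Work

We obtain the following data complexities for $\mathcal{ALCHOI}(\mathcal C)$ with functional concrete roles. Here $\mathcal C$ is ω-admissible, contains equality and has network satisfiability in NP. Unqualified entries are completeness results.

| System $\mathcal C$ | Examples | Satisfiability | Domain-blind instance checking | Instance checking |
|---|---|---|---|---|
| stable | equality, finite systems | NP | $\Pi_2^p$ | $\Pi_2^p$ |
| unstable, dependent | points, Allen | NP | $\Pi_2^p$ | $\mathrm P^{\mathrm{NExp}}$-hard; complete for both examples |
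| independent | RCC8 | ExpTime | ExpTime | $\mathrm P^{\mathrm{NExp}}$-hard; $\mathrm P^{\mathrm{N2Exp}}$-hard for RCC8 |

NExp and N2Exp denote nondeterministic exponential and doubly exponential time. We also show that functionality of concrete roles cannot simply be dropped.

## 1.3 Organization of the Paper

Chapter 2 defines the logic and treats satisfiability. Chapter 3 treats instance checking. Appendix A proves the upper bounds, and Appendix B the lower bounds.

# 2 Grounded Satisfiability with Constraint Networks

## 2.1 Constraint Systems

Let *Rel* be a finite set of binary relation symbols. A **network** is a set of constraints $(v\,r\,v')$ with $r\in Rel$. It is **complete** if every ordered pair of its variables carries exactly one relation. A **constraint system** $\mathcal C$ is given by a nonempty set of countable complete networks. A network is **satisfiable** if it maps homomorphically into one of them.

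The system is **ω-admissible** [2] if:

1. satisfiability of finite networks is decidable;
2. two finite satisfiable networks that agree and are complete on their common variables have a satisfiable union;
3. a countable network is satisfiable whenever all its finite parts are.

**Standing assumptions.** The system $\mathcal C$ is ω-admissible, one of its relations is the identity $=$, and satisfiability of finite networks is in NP.

By Fraïssé's theorem, there is a countable structure $D$ with the same finite substructures as $\mathcal C$ that is **homogeneous**: every isomorphism between finite substructures extends to an automorphism (see [5]). Each network of $\mathcal C$ embeds into $D$, and by condition 3, $D$ embeds into one of them. We may therefore take all concrete values in $D$.

We use three properties.

- $\mathcal C$ is **independent** if some relation $r$, from *Rel* or the converse of one, shatters arbitrarily large finite sets. It shatters $a_1,\dots,a_\ell$ if every subset of $\{1,\dots,\ell\}$ equals $\{i : x\,r\,a_i\}$ for some $x\in D$. Otherwise $\mathcal C$ is **dependent**.
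- $\mathcal C$ is **unstable** if, for some $r$ and every $\ell$, there are $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ with $a_i\,r\,b_j\iff i<j$. Otherwise it is **stable**.
- $\mathcal C$ has the **strict order property** if a quantifier-free formula defines a strict partial order on some $D^m$ with arbitrarily long finite chains.

Since $D$ has quantifier elimination, these agree with the usual properties of its theory. By Shelah's theorem [12, Theorem II.4.7], $\mathcal C$ is unstable iff it is independent or has the strict order property.

The point algebra $(\mathbb Q;<,=,>)$ and Allen's relations on rational intervals are unstable and dependent. RCC8, on the nonempty regular closed subsets of the plane, is independent: consider unions of disjoint discs. Nested discs give it the strict order property as well.

## 2.2 The Logic

**Syntax.** $\mathcal{ALCHOI}(\mathcal C)$ is the fragment of the logic of [1] with Boolean connectives, nominals, $\exists R.C$, $\forall R.C$, inverse roles, role inclusions $R\sqsubseteq S$, and concrete concepts
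$$\exists U_1,U_2.r\qquad\text{and}\qquad\forall U_1,U_2.r .$$
Each $U_j$ is a concrete role $g$, a path $Rg$, or a constraint individual $\{i\}$. At most one of $U_1,U_2$ contains an abstract role. The logic $\mathcal{ALC}(\mathcal C)$ omits nominals, inverses and role inclusions.

A knowledge base $K$ consists of a T-Box $\mathcal T$ of concept and role inclusions, a set $M$ of **minimized** concept and abstract role names, and an A-Box. Assertions have the forms $A(a)$, $\neg A(a)$, $R(a,b)$, $\neg R(a,b)$, $g(a,i)$ and $(i\,r\,j)$, where $A$ is a concept name.

**Semantics.** Except in Section 2.5, concrete roles are partial functions into $D$. A concrete concept says that some pair, or every pair, of values reached by $U_1$ and $U_2$ is in $r$. As in the treatment of circumscription in [1], both abstract names and constraint individuals obey the unique name assumption.

A **ground atom** is $A(a)$ or $R(a,b)$ with predicate in $M$ and names from $K$. For a set $E$ of ground atoms, a model of $K[E]$ is a model of $K$ in which every instance of a minimized predicate is given by an atom of $E$. Such models are **grounded**.

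A grounded model is a **GC-model** if no grounded model with the same abstract domain and the same interpretation of abstract names satisfies a strictly smaller set of ground atoms [1, 3].

**Inference problems.** *GC-satisfiability* asks whether a GC-model exists. As there are finitely many ground atoms, this holds iff a grounded model exists. *Instance checking* asks whether $B(a)$ holds in all GC-models.

The minimization loop of [1] never constrains the domain. We therefore also consider *domain-blind* instance checking, in which a model is compared with all grounded models.

Throughout, $\mathcal T$, $M$, the concept name $B$ and the signature of concepts and roles are fixed. We write $N$ for the size of the A-Box and $n\ge1$ for the number of abstract names. Upper bounds hold for every fixed choice. Lower bounds hold for some fixed choice in $\mathcal{ALC}(\mathcal C)$.

## 2.3 A Decision Procedure

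Rewrite $\mathcal T$ using only $\neg$, $\sqcap$ and existential restrictions. In particular, $\forall U_1,U_2.r$ becomes the conjunction of $\neg\exists U_1,U_2.r'$ over $r'\ne r$. Let $cl$ contain all resulting subconcepts and all concept names. Fix $E$, and fix an injective assignment of the constraint individuals that satisfies the asserted constraints.

A **state** $s$ consists of an optional abstract name, a label $\lambda(s)\subseteq cl$, and a partial valuation of the concrete roles. We require that:

- the label respects the Boolean connectives and the concept inclusions;
- it contains a nominal $\{a\}$ iff the name is $a$;
- it contains a concrete concept without abstract roles iff the valuation satisfies that concept;
- it contains $A\in M$ only if the state has a name $a$ with $A(a)\in E$;
- the concept and concrete role assertions about the name hold.

A **demand** is an existential restriction in $cl$ that involves an abstract role. A pair $(s,t)$ **matches** $\exists R.C$ if $C\in\lambda(t)$. It matches $\exists g,Rg'.r$ if the $g$-value of $s$ and the $g'$-value of $t$ exist and are in $r$. The other forms are analogous.

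The pair $(s,t)$ is **$R$-safe** if:

- every demand with role $R$ that it matches belongs to $\lambda(s)$;
- when $R\in M$, the states have names $a,b$ with $R(a,b)\in E$;
- no assertion $\neg R(a,b)$ concerns their names.

It is **$R$-admissible** if $(s,t)$ is $S$-safe and $(t,s)$ is $S^-$-safe whenever $R\sqsubseteq^*S$. Here $\sqsubseteq^*$ is the reflexive transitive closure of the role inclusions and their inverses.

A set $X$ of states is **closed** if:

1. it has exactly one state for each name;
2. every assertion $R(a,b)$ gives an $R$-admissible pair;
3. for $s\in X$, each demand in $\lambda(s)$ with role $R$ is matched by an $R$-admissible pair $(s,t)$ with $t\in X$.

**Proposition 1.** *$K[E]$ has a model of cardinality $\kappa$ iff, for some assignment of the constraint individuals, there is a closed set $X$ with $|X|\le\kappa$ such that $\kappa=n$ or $X$ contains an unnamed state.*

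Let $V$ be the set of values of the named states and constraint individuals. The **type** of a state, or of a pair of states, records the names, the labels, the defined concrete roles, and the complete network on their values together with $V$. The procedure chooses the named states and the network on $V$. It then looks for a set of satisfiable types in which every demand is met.

**Proposition 2.** *Given the A-Box and $E$, deciding whether $K[E]$ has a model, and whether it has an infinite model, is in ExpTime. Both problems are in NP if $\mathcal C$ is dependent or $M=\emptyset$.*

## 2.4 Programs over a Closed A-Box

Our lower bounds are written in a small rule language. A **program** has finitely many *tables* and *predicates*, including a nullary predicate Start. Its rules have the form
$$P(\bar x)\to\psi(\bar x),$$
where $P$ is a predicate and $\bar x$ lists distinct variables. The formula $\psi$ is built from table atoms, predicate atoms and constraints using $\wedge$, $\vee$ and $\exists$. Negated constraints are available as disjunctions of the other relations.

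A **database** is a finite set of table atoms over constraint individuals. It always includes the nullary atom Root. A **solution** assigns distinct values to the constraint individuals and gives a set of **facts** $P(\bar d)$ over $D$ that contains Start and satisfies the rules. The tables contain exactly the database atoms. The **size** of a solution is its number of facts.

**Proposition 3.** *Each program translates into an $\mathcal{ALC}(\mathcal C)$ T-Box and a set $M$, and each database with $n$ atoms translates in polynomial time into an A-Box with $n$ names, with the following property. A grounded model of cardinality $\kappa$ exists iff some solution has a size $s$ with $n+s\le\kappa$.*

Our databases contain constants $1,\dots,\ell$, with $\ell\ge2$, and the atoms $\mathrm{First}(1)$, $\mathrm{Next}(i,i+1)$ and $\mathrm{Last}(\ell)$. They may also store a word of length $\ell$ in unary tables $\mathrm{In}_\theta$.

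Suppose that $r$ witnesses independence. Each value $x$ then has a word $w(x)\in\{0,1\}^\ell$, whose $i$-th bit says whether $x\,r\,i$. Under a suitable assignment of the constants, all words occur.

Consider a deterministic finite automaton that scans the positions $1,\dots,\ell$. At position $i$ it reads the bits of a tuple $\bar x$. It may also read which components of $\bar x$ equal $i$, and the stored letter. Its **test** is a predicate $P$ with private auxiliary predicates $\mathrm{Run}_q$ and the rules
$$
\begin{aligned}
P(\bar x)&\to\exists i\,(\mathrm{First}(i)\wedge \mathrm{Run}_{q_0}(\bar x,i)),\\
\mathrm{Run}_q(\bar x,i)&\to\bigvee_\sigma\Big([\sigma\text{ is read at }i]\wedge\big((\mathrm{Last}(i)\wedge[\delta(q,\sigma)\text{ accepts}])\\
&\hspace{6em}\vee\exists j\,(\mathrm{Next}(i,j)\wedge \mathrm{Run}_{\delta(q,\sigma)}(\bar x,j))\big)\Big).
\end{aligned}
$$
A fact $P(\bar x)$ implies acceptance and requires at least $\ell$ auxiliary facts with arguments $\bar x$. If the automaton accepts, exactly $\ell$ suffice. Tests allow a single value to serve as a machine tape.

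**Theorem 4.** *Consider $\mathcal{ALCHOI}(\mathcal C)$ with functional concrete roles, under the standing assumptions, in data complexity.*

1. *If $\mathcal C$ is dependent, GC-satisfiability is NP-complete and domain-blind instance checking is $\Pi_2^p$-complete.*
2. *If $\mathcal C$ is independent, both problems are ExpTime-complete.*

## 2.5 Issues with Extensions

The logic of [1] also has role chains, number restrictions and non-functional concrete roles. Our lower bounds apply to it, but our upper bounds cannot extend to all of it. With non-functional concrete roles, one named individual can collect infinitely many values and constrain all pairs of them.

**Proposition 5.** *Over Allen's relations, with both functional and non-functional concrete roles and with the T-Box as part of the input, GC-satisfiability in $\mathcal{ALC}(\mathcal C)$ is undecidable. So is ordinary satisfiability when one nominal is allowed.*

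Hence the decidability claim of [1] does not hold as stated. None of our proofs uses its tableau.

# 3 Instance Checking

## 3.1 A Decision Procedure

The condition on domains amounts to a condition on cardinalities.

**Proposition 6.** *Some GC-model violates $B(a)$ iff there are $E$ and $\kappa$ such that $(K\cup\{\neg B(a)\})[E]$ has a model of cardinality $\kappa$ and no $K[E\setminus\{e\}]$ with $e\in E$ has one. For the domain-blind problem, omit the cardinalities.*

The procedure guesses $E$ and $\kappa$ and performs these checks. The following bounds limit the choice of $\kappa$.

**Proposition 7.** *In each case below there is a polynomial $p$, with $p(N)>n$, such that the following holds for all $E$.*

1. *Let $\mathcal C$ be stable. If $K[E]$ has a model with an unnamed element, it has such a model of size at most $p(N)$.*
2. *Let $\mathcal C$ be the point algebra or Allen's relations. If $K[E]$ has a finite model with an unnamed element, it has such a model of size at most $2^{p(N)}$.*

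## 3.2 Rulers

For unstable systems, we construct programs whose smallest solutions are large grids. They have predicates Lo, Hi, Nx and Cell, whose arguments are tuples of a fixed length.

A solution is a **grid of side $L$** if there are distinct tuples $u_0,\dots,u_L$ with
$$\mathrm{Lo}=\{u_0\},\quad \mathrm{Hi}=\{u_L\},\quad \mathrm{Nx}=\{(u_j,u_{j+1}):j<L\},\quad \mathrm{Cell}=\{u_0,\dots,u_{L-1}\}^2 .$$

A program is a **ruler of side $L=L(\ell)$** if, on the database with constants $1,\dots,\ell$:

- **(R1)** every solution has at least $L^2$ Cell facts;
- **(R2)** a finite solution exists, and every solution of minimum size is a grid of side $L$.

**Proposition 8.** *There is a ruler of side $2^\ell-1$ if $\mathcal C$ is independent, of side $2^{\ell-1}$ if it has the strict order property, and of side $2^{2^\ell-1}$ if it has both properties.*

We add tiles to a ruler in such a way that ignoring the tiling conditions costs exactly one extra fact. Circumscription detects this difference of one element.

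**Theorem 9.** *Consider $\mathcal{ALCHOI}(\mathcal C)$ with functional concrete roles, under the standing assumptions. In data complexity, instance checking is:*

1. *$\Pi_2^p$-complete if $\mathcal C$ is stable;*
2. *$\mathrm P^{\mathrm{NExp}}$-hard if $\mathcal C$ is unstable;*
3. *$\mathrm P^{\mathrm{NExp}}$-complete for the point algebra and for Allen's relations;*
4. *$\mathrm P^{\mathrm{N2Exp}}$-hard if $\mathcal C$ is independent and has the strict order property, in particular for RCC8.*

## 3.3 Conclusion and Future Work

The two systems named in [1] behave differently once predicates are grounded. Satisfiability is NP-complete for Allen's relations and ExpTime-complete for RCC8. Within our setting, and unless $\mathrm{NExp}\subseteq\Pi_2^p$, the stable systems are exactly those that add nothing to the data complexity of instance checking.

For RCC8, Theorems 4 and 9 and the time hierarchy theorem give an unconditional separation. Instance checking has no polynomial-time reduction to its domain-blind variant.

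For unstable systems other than points and Allen's relations, we have not proved any upper bound on instance checking, or even decidability. RCC8 is the natural next case.

# Appendix A: Analysis of the Decision Procedures

## A.1 Soundness and Completeness

**Proof of Proposition 1.** The states of the elements of a model form a closed set. If $\kappa>n$, one of them is unnamed.

Conversely, choose a domain of cardinality $\kappa$ and a surjection onto $X$ under which each named state has one preimage. Read concept names and concrete roles from the states. Let $R$ consist of all pairs of elements whose states are $R$-admissible. This respects inverses, role inclusions, the assertions and the bound $E$.

By induction, a concept of $cl$ holds at an element iff it belongs to its label. For a demand, one direction is closure and the other is safety. ∎

Closed sets are countable, so all infinite cardinalities behave alike. Moreover, a model with an unnamed element can be enlarged to any greater cardinality.

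**Proof of Proposition 2.** Being a state, matching and admissibility depend only on types. Homogeneity gives the following property.

> (∗) If $s$ and $s'$ have the same type, then for each $t$ there is $t'$ such that $(s,t)$ and $(s',t')$ have the same type.

A *certificate* consists of:

- named states with a satisfiable network on $V$, respecting the A-Box;
- a list of satisfiable state types whose named members are exactly the types of those states;
- for each listed type and each demand in its label, a satisfiable, admissible, matching pair type that leads to a listed type.

A closed set yields a certificate. Conversely, realize $V$ in $D$. By homogeneity, each listed type is realized over this copy of $V$, and a named type has only one realization. By (∗), the realizations of the listed types form a closed set. For an infinite model, we also require an unnamed type in the list.

We have $|V|=O(N)$, and a state has boundedly many values. Thus there are $2^{O(N^2)}$ choices for the first item and $2^{O(N)}$ types for each choice. Enumerating the choices and repeatedly deleting types with an unmet demand takes exponential time.

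Suppose that $\mathcal C$ is dependent. By the Sauer–Shelah lemma [21], a relation that shatters no set of size $d+1$ cuts out $O(|V|^d)$ subsets of $V$. There are then polynomially many satisfiable types, so a certificate can be guessed and checked in NP.

Finally, suppose that $M=\emptyset$. Erasing a name that does not occur in $\mathcal T$ preserves being a state, matching and admissibility. After adding such unnamed copies, all demands can be met by states that are unnamed or named in $\mathcal T$. In the last two items it then suffices to take types over the boundedly many values of the names and constraint individuals of $\mathcal T$. A named type stands for the chosen named state only. The certificate is again polynomial. ∎

**Proof of Proposition 6.** Given a GC-model violating $B(a)$, let $E$ be its set of true ground atoms and $\kappa$ its cardinality. By unique names, any other model of cardinality $\kappa$ can be transported to the same domain with the same interpretation of names. So no $K[E\setminus\{e\}]$ has such a model.

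Conversely, the model given by the condition satisfies exactly the atoms of $E$, and no model on its domain satisfies fewer. The domain-blind case is the same. ∎

The upper bounds of Theorem 4 follow from Propositions 2 and 6, by guessing or enumerating $E$.

## A.2 Model Size for Stable Systems

**Lemma 10.** *Let $D$ be stable and $k$ fixed. Every finite $V\subseteq D$ lies in a set $W\subseteq D$, of size polynomial in $|V|$, with the following property. If $A$ consists of $V$ and at most $k$ elements of $W$, then every 1-type over $A$ is realized in $W$.*

**Proof.** Assume that $D$ is infinite, and work in $D^{eq}$. We use these known facts about stable structures that are homogeneous in a finite relational language.

- Their theories are ω-categorical and ω-stable, of finite U-rank [13, 14].
- They are *one-based*: algebraically closed sets are forking-independent over their intersection [13].
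- Their rank-one types are trivial [14], so forking is *totally trivial* [15]: a set independent from each of two sets over a base is independent from their union.

*Supports.* Call the algebraic closure of a finite tuple a **flat**. By finiteness of rank, algebraically closed subsets of flats are flats, and proper subflats have smaller rank. A flat other than $\mathrm{acl}(\emptyset)$ is **irreducible** if it is not the closure of two proper subflats. Let $\mathrm{supp}(F)$ be the set of irreducible subflats of $\mathrm{acl}(F)$. Induction on rank shows that a flat is the closure of its support. We need three observations about flats $F,G$.

(a) $\mathrm{supp}(F\cup G)=\mathrm{supp}(F)\cup\mathrm{supp}(G)$. Indeed, let $c\subseteq\mathrm{acl}(F\cup G)$ be irreducible, and put $c'=\mathrm{acl}((c\cap F)\cup(c\cap G))$. Over $c'$, the flat $c$ is independent from $F$ and from $G$, hence from their union. So $c=c'$. Irreducibility gives $c\subseteq F$ or $c\subseteq G$.

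(b) $|\mathrm{supp}(F)|\le U(F)$. List any finitely many members by nondecreasing rank. By (a), none lies in the closure of its predecessors, so each raises the rank.

(c) An irreducible $c$ has a greatest proper subflat $c^-$, its **base**. Indeed, a proper subflat of maximal rank must contain all the others. If $F\supseteq c^-$ and $F\not\supseteq c$, then $c\cap F=c^-$, so $c$ is independent from $F$ over $c^-$.

Let $\rho$ bound the ranks of the elements of $D$. The irreducibles in the supports of these elements form finitely many orbits. Choose a finite union $\Gamma$ of orbits of imaginaries whose closures are exactly these irreducibles.

The **kind** of $e\in\Gamma$ consists of the base $\mathrm{acl}(e)^-$ and the type of $e$ over it. There are finitely many orbits of bases. Each base carries finitely many kinds, by ω-categoricity and finiteness of multiplicities. So the number of kinds per base is bounded. Each kind is non-algebraic and has realizations with infinitely many different closures.

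*Construction.* Put $d=\rho(|V|+k+1)+1$ and $S_0=\mathrm{supp}(V)$. For $j=1,\dots,\rho$, consider each kind of elements of U-rank $j$ whose base has its support in $S_{j-1}$. Obtain $S_j$ by adding $d$ different closures of realizations of each such kind. A base is determined by at most $\rho$ irreducibles, so
$$|S_j|\le |S_{j-1}|+O\big(d\,(|S_{j-1}|+1)^\rho\big).$$
Thus $S=S_\rho$ has polynomial size, and it is closed under irreducible subflats. No irreducible of rank below $j$ is added at stage $j$ or later. Hence $S$ contains $d$ closures for every kind whose base is supported in $S$.

Let $W=\{a\in D:\mathrm{supp}(a)\subseteq S\}$. This set contains $V$. The support of $a$ determines $\mathrm{acl}(a)$, which contains boundedly many elements of $D$. So $W$ has polynomial size.

*Realizing types.* Given a type over $A$, choose a realization $b$ that minimizes $|\mathrm{supp}(b)\setminus S|$. Suppose that this set is nonempty. Let $c=\mathrm{acl}(e)$, with $e\in\Gamma$, be a member of least rank.

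Let $F$ be the flat generated by $A$ and $\mathrm{supp}(b)\cap S$. Then $c^-\subseteq F$. By (a) and (b), the support of $F$ lies in $S$ and has fewer than $d$ members. Therefore $c\not\subseteq F$, and some $e'$ of the same kind as $e$ has $\mathrm{acl}(e')\in S$ and $\mathrm{acl}(e')\not\subseteq F$.

By (c) and stationarity over $c^-$, the elements $e$ and $e'$ have the same type over $F$. Take an automorphism that sends $e$ to $e'$ and fixes $A$ and a generator of each member of $\mathrm{supp}(b)\cap S$. The image of $b$ contradicts the choice of $b$. Hence $b\in W$. ∎

**Proof of Proposition 7(1).** Take a closed set $X$ with an unnamed state. Apply Lemma 10 to its set $V$, with $k$ twice the number of concrete roles. Let $X'$ consist of all states with values in $W$ whose types occur in $X$.

Realizing one value at a time, we see that every type of $X$ occurs in $X'$ and that witnesses in (∗) can be chosen in $X'$. So $X'$ is closed, has an unnamed state and has polynomial size. Apply Proposition 1. ∎

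For stable $\mathcal C$, all cardinalities $\kappa\ge p(N)$ therefore behave alike. For $\kappa\le p(N)$, the existence of a model of size $\kappa$ is in NP: guess it together with the complete network on its values. The condition of Proposition 6 is thus in $\Sigma_2^p$. This proves the upper bound in Theorem 9(1).

## A.3 Model Size for Points and Intervals

**Proof of Proposition 7(2).** Take a finite closed set $X$ with an unnamed state. Replace intervals by their endpoints, so that $V\subseteq\mathbb Q$, and add a point if $V$ is empty. Give each state a tuple of $k\ge1$ rational *coordinates*, filling undefined entries with a fixed point of $V$. Types now record the order on the coordinates and $V$. There are polynomially many, and (∗) still holds.

*A strategy with bounded memory.* Consider a game whose positions are the types occurring in $X$. Spoiler chooses the initial position. In each round he chooses a demand in the current label. Builder chooses the type of an admissible matching pair from $X\times X$ whose first component has the current type. Its second component gives the next position.

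A **thread** selects one coordinate at each of a sequence of consecutive positions. It is **monotone** if the chosen pair types make it weakly increasing throughout or weakly decreasing throughout. Builder wins unless some monotone thread has infinitely many strict steps.

Builder can win by following actual states of $X$, since they contain finitely many rationals. Spoiler's winning condition is recognized by a Büchi automaton that depends only on $k$. By determinization and positional determinacy of parity games [17], Builder has a winning strategy whose memory size also depends only on $k$.

Let $m$ be the number of triples consisting of a position, a memory state and a coordinate index. It is polynomial in $N$. Under this strategy, a monotone thread has at most $m$ strict steps. Otherwise two strict steps end in the same triple, and Spoiler wins by repeating the intervening rounds.

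Unfold the strategy into a forest, with one root per position and one child per demand. Using (∗), label its nodes from the top down with states that realize the chosen pair types.

Form a graph whose vertices are the points of $V$ and the pairs (node, coordinate index). Each vertex has a rational value. Two vertices are neighbours if their nodes are equal or adjacent, or if either is a vertex of $V$. An **ascent** is a finite walk with weakly increasing values.

*Claim: an ascent that avoids the vertices of $V$ takes fewer than $(k+1)^{2m+1}$ values.*

Such an ascent $\pi$ has a unique highest node $t(\pi)$, at which it takes at most $k$ values. Delete all vertices of $\pi$ that have these values. At most $k+1$ sub-ascents remain, all strictly below $t(\pi)$. Repeat this operation on each of them.

Consider a nested sequence $\pi_0\supset\dots\supset\pi_d$ of nonempty pieces obtained in successive steps. Choose a vertex $x_j$ of $\pi_j$ at $t(\pi_j)$. For $j<d$, the piece $\pi_{j+1}$ lies either after $x_j$, with strictly larger values, or before it, with strictly smaller values.

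Let $j_1<\dots<j_q$ be the indices of the first sort. Then $x_{j_1},\dots,x_{j_q},x_d$ occur on $\pi$ in this order, their values strictly increase, and their nodes descend along a branch. Between two consecutive ones, $\pi$ visits every intermediate node of that branch, with the first visits in order of depth. Adding these first visits gives an increasing thread with at least $q$ strict steps. So $q\le m$.

Reading $\pi$ backwards bounds the indices of the second sort in the same way. Thus $d\le2m$, and $\pi$ takes at most $k\sum_{j=0}^{2m}(k+1)^j$ values. This proves the claim.

*Compression.* Any ascent can be shortened, without losing a value, so that it visits each vertex of $V$ at most once. It therefore takes at most
$$H=(|V|+1)(k+1)^{2m+1}$$
values. Replace the value of each vertex by the greatest number of values on an ascent ending there. This preserves equality and strict order between neighbours. It therefore preserves all state types and parent–child pair types, with $V$ and the constraint individuals moved accordingly.

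Each name still has one state, because its coordinates equal points of $V$. The new states form a closed set of size $O(N\cdot H^k)$ that contains an unnamed state. Apply Proposition 1. ∎

In Proposition 6 it now suffices to guess $E$ and $\kappa\in\{n,\dots,2^{p(N)}\}\cup\{\aleph_0\}$. Each subsequent check is in NExp, by guessing a model or by Proposition 2. So non-entailment is in $\mathrm{NP}^{\mathrm{NExp}}$, which equals $\mathrm P^{\mathrm{NExp}}$ [16]. This proves the upper bound in Theorem 9(3).

# Appendix B: Analysis of the Reductions

## B.1 Programs

**Proof of Proposition 3.** Introduce pairwise disjoint concept names for all tables and predicates, and minimize the tables. For each database atom $Q(i_1,\dots,i_m)$, take a name $a$ and assert $Q(a)$ and $c_j(a,i_j)$ for all $j\le m$. Let $a_0$ be the name of the atom Root. Add $\mathrm{Root}\sqsubseteq\exists S_0.\mathrm{Start}$.

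The concept $\exists g,g.{=}$ says that $g$ is defined. Use it to require that instances of an $m$-ary predicate have $c_1,\dots,c_m$ defined.

Write each rule as $P(\bar x)\to\exists\bar y\,\psi$ with $\psi$ quantifier-free. Read $x_j$ as $c_j$, and each variable of $\bar y$ as a fresh concrete role that must be defined on $P$. Add $P\sqsubseteq\psi^*$, where $\psi^*$ keeps the Boolean structure and translates atoms as follows:
$$(z\,r\,z')^*=\exists z,z'.r,\qquad Q(z_1,\dots,z_m)^*=\exists S.Q\sqcap(\forall z_1,Sc_1.{=})\sqcap\dots\sqcap(\forall z_m,Sc_m.{=}).$$
The role $S$ is fresh for each occurrence of an atom.

In a grounded model, disjointness forces every table to contain exactly its asserted names. Instances of predicates are unnamed, and each describes one fact through its $c_j$-values. If the translation of an atom holds, so does the atom. These facts therefore form a solution of the required size.

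Conversely, given a solution, take the names and one element per fact. For each fact and rule, choose witnesses $\bar y$. For each true occurrence of an atom, add one $S$-edge to the element that represents it. As $\psi$ is positive, this gives a grounded model. Pad it with elements that belong to no table or predicate. ∎

## B.2 Hardness without Constraints

We prove NP-hardness of GC-satisfiability and $\Pi_2^p$-hardness of both forms of instance checking, for every $\mathcal C$. The argument is the usual one for minimal models.

Represent a 3-CNF $\varphi(\bar z,\bar y)$ with names for its clauses and variables. Assert $\mathrm{Root}(a_0)$, assert $\mathrm{has}(a_0,c)$ for each clause $c$, and assert $\mathrm{Bit}(v)$ for each $v\in\bar z$. Record the $j$-th literal of $c$ by $\mathrm{pos}_j(c,v)$ or $\mathrm{neg}_j(c,v)$. Minimize $Z_0$, $Z_1$ and Flag, and use
$$\mathrm{Bit}\sqsubseteq Z_0\sqcup Z_1,\qquad Z_1\sqsubseteq \mathrm{Tr},\qquad Z_0\sqsubseteq\neg\mathrm{Tr},\qquad B\equiv\neg\mathrm{Flag},$$
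$$\mathrm{Root}\sqcap B\sqsubseteq\forall\mathrm{has}.\bigsqcup_{j\le3}(\forall\mathrm{pos}_j.\mathrm{Tr}\sqcap\forall\mathrm{neg}_j.\neg\mathrm{Tr}).$$

Every model selects an assignment to $\bar z$. On any domain containing the names, each assignment has a model whose only true ground atoms are the corresponding $Z$-atoms and $\mathrm{Flag}(a_0)$. The flag can be omitted iff the assignment extends to one satisfying $\varphi$.

So $B(a_0)$ is entailed, under either semantics, iff $\forall\bar z\,\exists\bar y\,\varphi$. After asserting $B(a_0)$, a grounded model exists iff $\varphi$ is satisfiable. This completes Theorems 4(1) and 9(1). ∎

## B.3 Independence Gives ExpTime-Hardness

Fix an alternating machine for an ExpTime-complete language [20]. After encoding and padding, its alphabet is $\{0,1\}$, it stays on its $\ell$ input cells, and all its computations halt. Accepting states are universal states without moves, and rejecting states are existential states without moves.

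Store the input in the database. Let the test $\mathrm{Input}(x)$ say that $w(x)$ is the input. Let the test $\mathrm{Write}_b(x,x',h)$ say that $w(x')$ is $w(x)$ with bit $h$ set to $b$. Use the rules
$$
\begin{aligned}
\mathrm{Start}&\to\exists x,h\,(\mathrm{Input}(x)\wedge\mathrm{First}(h)\wedge C_{q_0}(x,h)),\\
C_q(x,h)&\to\bigvee_b\Big([w(x)_h=b]\wedge\bigodot_{(q',b',d)\in\delta(q,b)}\exists x',h'\,\big(\mathrm{Write}_{b'}(x,x',h)\wedge\mathrm{Move}_d(h,h')\wedge C_{q'}(x',h')\big)\Big).
\end{aligned}
$$
Here $\bigodot$ is conjunction for universal $q$ and disjunction for existential $q$. The formula $\mathrm{Move}_d(h,h')$ is $\mathrm{Next}(h,h')$ or $\mathrm{Next}(h',h)$, according to the direction.

In a solution, every fact $C_q(x,h)$ that describes a reachable configuration describes an accepting one, by induction on the height of its computation tree. Conversely, assign the constants to a shattered set, so that every tape content is some $w(x)$. An accepting computation tree then gives a solution.

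By Proposition 3, GC-satisfiability is ExpTime-hard. Unsatisfiability is entailment of $B(a_0)$ for a fresh $B$. This completes Theorem 4(2). ∎

## B.4 Rulers

**Proof of Proposition 8.**

*Independence.* Read $w(x)$ as a number, and put $L=2^\ell-1$. Let Lo, Hi and Nx be tests for $w(x)=0$, $w(x)=L$ and $w(x')=w(x)+1$. Add
$$
\begin{aligned}
\mathrm{Start}&\to\exists x\,(\mathrm{Lo}(x)\wedge\mathrm{Cell}(x,x)),\\
\mathrm{Cell}(x,y)&\to\exists x'\big(\mathrm{Nx}(x,x')\wedge(\mathrm{Hi}(x')\vee\mathrm{Cell}(x',y))\big)\\
&\quad\wedge\exists y'\big(\mathrm{Nx}(y,y')\wedge(\mathrm{Hi}(y')\vee\mathrm{Cell}(x,y'))\big).
\end{aligned}
$$

Every solution has a Cell fact for each pair of numbers below $L$, which gives (R1). No argument of Cell has number $L$, since such a value has no successor. So every solution contains an Nx-path $u_0,\dots,u_L$ with $\mathrm{Lo}(u_0)$ and $\mathrm{Hi}(u_L)$. Its size is at least
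$$1+L^2+(L+2)(\ell+1).$$
This bound is attained by shattering the constants and choosing one value per number. A minimum solution therefore has no further Lo, Hi or Nx facts. Its rules then generate all Cell facts on $u_0,\dots,u_{L-1}$, and there is no room for others. This gives (R2).

*Strict order property.* Let $<$ be the definable order on tuples. We use a depth counter with range $0,\dots,h$, accessed through Zero, Step and Top. In general these are the tables First, Next and Last, and $h=\ell-1$. If $\mathcal C$ is also independent, we may instead use tests for zero, successor and maximum, with $h=2^\ell-1$. Put $L=2^h$ and take
$$
\begin{aligned}
\mathrm{Start}\to{}&\exists d,a,b\,\big(\mathrm{Zero}(d)\wedge a<b\wedge\mathrm{Lo}(a)\wedge\mathrm{Hi}(b)\wedge\mathrm{Box}(d,a,b,a,b)\big),\\
\mathrm{Box}(d,a,b,a',b')\to{}&\big(\mathrm{Top}(d)\wedge\mathrm{Nx}(a,b)\wedge\mathrm{Nx}(a',b')\wedge\mathrm{Cell}(a,a')\big)\\
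&\vee\exists e,c,c'\,\big(\mathrm{Step}(d,e)\wedge a<c<b\wedge a'<c'<b'\\
&\qquad\wedge\mathrm{Box}(e,a,c,a',c')\wedge\mathrm{Box}(e,c,b,a',c')\\
&\qquad\wedge\mathrm{Box}(e,a,c,c',b')\wedge\mathrm{Box}(e,c,b,c',b')\big).
\end{aligned}
$$

In any solution, choosing witnesses from Start onwards gives a complete four-way tree of Box facts of height $h$. Call $(a,a')$ the *corner* of a box. Two nodes of equal depth separate at their last common ancestor. In some coordinate, one corner is then strictly below the splitting tuple and the other is at or above it. So their corners differ.

It follows that there are at least $\sum_{j\le h}4^j$ Box facts and at least $L^2$ Cell facts. This gives (R1).

The leaves reached using only the first two children give an Nx-path $u_0<\dots<u_L$ with $\mathrm{Lo}(u_0)$ and $\mathrm{Hi}(u_L)$. If the counter uses tests, any branch also requires $h+2$ different test facts, each with $\ell$ auxiliary facts.

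All these lower bounds are attained together. Take a chain of $L+1$ tuples, split boxes at their middle indices, and use one counter value per depth. Hence a minimum solution has no Lo, Hi or Nx facts beyond the path, and exactly $L^2$ Cell facts.

Each leaf requires $\mathrm{Nx}(a,b)$ and $\mathrm{Nx}(a',b')$, so its corner lies in $\{u_0,\dots,u_{L-1}\}^2$. The $L^2$ distinct corners exhaust this set. This gives (R2). ∎

## B.5 Instability Makes Instance Checking Hard

**Proof of Theorem 9(2) and (4).** By Shelah's theorem and Proposition 8, every unstable system has a ruler of side $L\ge2^{\ell-1}\ge\ell$. Let $s$ be its minimum solution size.

*Tilings.* We use the standard encoding of computation tables by tiles (see [19]). A nondeterministic machine with time bound $t$ has a fixed tile set $\Theta\supseteq\{\triangleright,0,1,\square\}$ with compatibility relations Hor and Ver, where only $\square$ may follow $\square$ horizontally. For every $L$ above a fixed polynomial in $t(|v|)+|v|$, the machine accepts $v$ iff the $L\times L$ square has a tiling whose bottom row begins with $\triangleright v\square$.

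Store the word $\triangleright v\square\cdots\square$ of length $\ell$ in the tables $\mathrm{In}_\theta$. Extend the ruler with a nullary predicate Skip and the rules
$$
\begin{aligned}
\mathrm{Start}&\to\exists x,i\,(\mathrm{Lo}(x)\wedge\mathrm{First}(i)\wedge\mathrm{Row}(x,x,i)),\\
\mathrm{Row}(x,y,i)&\to\Big(\bigvee_\theta\mathrm{In}_\theta(i)\wedge T_\theta(x,y)\Big)\wedge\Big(\mathrm{Last}(i)\vee\exists x',j\,(\mathrm{Nx}(x,x')\wedge\mathrm{Next}(i,j)\wedge\mathrm{Row}(x',y,j))\Big),\\
\mathrm{Cell}(x,y)&\to\bigvee_\theta T_\theta(x,y),\\
T_\theta(x,y)&\to\mathrm{Skip}\vee\exists x'\Big(\mathrm{Nx}(x,x')\wedge\big(\mathrm{Hi}(x')\vee\bigvee_{(\theta,\theta')\in\mathrm{Hor}}T_{\theta'}(x',y)\big)\Big),\\
T_\theta(x,y)&\to\mathrm{Skip}\vee\exists y'\Big(\mathrm{Nx}(y,y')\wedge\big(\mathrm{Hi}(y')\vee\bigvee_{(\theta,\theta')\in\mathrm{Ver}}T_{\theta'}(x,y')\big)\Big).
\end{aligned}
$$

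A solution contains a solution of the ruler, at least $L^2$ tile facts by (R1), and at least $\ell$ Row facts. Its size is thus at least $s^*=s+L^2+\ell$.

If its size is $s^*$, the ruler part is a grid by (R2), each cell has exactly one tile, there are no other tile facts, and Skip is absent. The tiles then form a correct tiling with the prescribed bottom row. Conversely, a tiling gives a solution of size $s^*$. With Skip, size $s^*+1$ is always possible. So the minimum size is $s^*$ if $v$ is accepted, and $s^*+1$ otherwise.

*Oracle computations.* Let $\Lambda\in\mathrm P^{\mathrm{NExp}}$. There are $A_0,A_1\in\mathrm{NExp}$ and a polynomial $q$ with
$$v\in\Lambda\iff\exists z\in\{0,1\}^{q(|v|)}:\ \langle v,z\rangle\in A_1\setminus A_0 .$$
Here $z$ lists the oracle answers, and $\langle v,z\rangle$ is a self-delimiting code of $v$ followed by $z$. The language $A_1$ says that the computation accepts with these answers and that all positive answers are correct. The language $A_0$ says that some negative answer is wrong.

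Take the tiling programs for $A_0$ and $A_1$, with disjoint predicates and copies of the same ruler. Choose $\ell$ polynomial in $|v|$ and large enough for both. Translate the programs as in B.1, with two changes.

1. Mark the positions of $z$ by a table Bit, and store no letters there. Add disjoint minimized concepts $Z_0,Z_1$ with $\mathrm{Bit}\equiv Z_0\sqcup Z_1$. In the rules, replace $\mathrm{In}_b(i)$ by $\mathrm{In}_b(i)\vee Z_b(i)$ for $b\in\{0,1\}$.
2. Add a minimized concept $\mathrm{Flag}\sqsubseteq\mathrm{Root}$, and put $B\equiv\neg\mathrm{Flag}$. Require an instance of $\mathrm{Start}_1$ from $\mathrm{Root}\sqcap\mathrm{Flag}$, and an instance of $\mathrm{Start}_0$ from $\mathrm{Root}\sqcap B$.

The true ground atoms of a grounded model are determined by its choice of $z$ and the truth value $\beta$ of $\mathrm{Flag}(a_0)$. Different choices of $z$ give incomparable sets. Let $\mu_\beta(z)$ be the minimum solution size of the program for $A_\beta$ on $\langle v,z\rangle$. By B.1, the models for $(z,\beta)$ have exactly the cardinalities $\kappa\ge n+\mu_\beta(z)$.

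A model with the flag is thus a GC-model iff its cardinality is below $n+\mu_0(z)$. Such a model exists iff $\mu_1(z)<\mu_0(z)$ for some $z$. Both numbers lie in $\{s^*,s^*+1\}$, so this means that $\langle v,z\rangle\in A_1\setminus A_0$.

Hence $v\in\Lambda$ iff $B(a_0)$ is not entailed. Since $\mathrm P^{\mathrm{NExp}}$ has complete problems and is closed under complement, this proves part 2 and the lower bound in part 3. With the doubly exponential ruler and N2Exp in place of NExp, the same argument proves part 4. ∎

## B.6 Non-functional Concrete Roles

**Proof of Proposition 5.** We reduce from tiling the quadrant, which is undecidable [19]. Use non-functional concrete roles Unit and $G_\theta$, one for each tile $\theta$.

For such a role $G$, extend programs by atoms $G(x)$. Translate them as $\forall S.\mathrm{Root}\sqcap\exists x,SG.{=}$ with a fresh $S$. Since Root contains only $a_0$, this implies that $x$ is a $G$-value of $a_0$. Require Root to satisfy
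$$\neg\exists G_\theta,G_{\theta'}.{=}\quad(\theta\ne\theta'),\qquad\neg\exists\mathrm{Unit},\mathrm{Unit}.\mathit{starts},\qquad\neg\exists\mathrm{Unit},\mathrm{Unit}.\mathit{finishes}.$$
Use the rules $\mathrm{Start}\to\exists x\bigvee_\theta T_\theta(x)$ and
$$
\begin{aligned}
T_\theta(x)\to G_\theta(x)&\wedge\exists u,y\,\Big(\mathrm{Unit}(u)\wedge x\ \mathit{meets}\ u\wedge x\ \mathit{starts}\ y\wedge u\ \mathit{finishes}\ y\wedge\bigvee_{(\theta,\theta')\in\mathrm{Hor}}T_{\theta'}(y)\Big)\\
&\wedge\exists u,y\,\Big(\mathrm{Unit}(u)\wedge u\ \mathit{meets}\ x\wedge u\ \mathit{starts}\ y\wedge x\ \mathit{finishes}\ y\wedge\bigvee_{(\theta,\theta')\in\mathrm{Ver}}T_{\theta'}(y)\Big).
\end{aligned}
$$

In a model, at most one unit interval starts at any point, and at most one ends there. An initial interval $[p_0,q_0]$ therefore determines sequences $q_0<q_1<\cdots$ and $p_0>p_1>\cdots$. Each $[p_j,q_i]$ carries exactly one tile, and these tiles satisfy Hor and Ver.

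Conversely, a tiling gives a model in which $[-j-1,\,i+1]$ carries the tile at $(i,j)$ and the units are the integer intervals of length one.

Grounding was used only to make Root a singleton. The axiom $\mathrm{Root}\equiv\{a_0\}$ does this as well, which gives the second assertion. ∎
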